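# Exact Learning of Read-$k$ DNF Formulas with Long Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $k$, we give a deterministic polynomial-time algorithm that exactly learns *read-$k$ DNF formulas* (each variable occurs at most $k$ times), provided that every term has at least $k+O(\log k)$ literals. The algorithm uses membership queries, and equivalence queries whose hypotheses are Boolean circuits. Terms may be arbitrarily long, and an assignment may satisfy any number of them. We also show that, for every $k\ge3$, read-$k$ DNF formulas whose terms have at least $k-1$ literals are as hard to learn as arbitrary DNF formulas. Thus, unless all of DNF is learnable in polynomial time, the length requirement is optimal up to an additive logarithm.

## 1 Introduction

### The Problem

Aizenstein and Pitt [3] proved that read-twice DNF formulas can be learned exactly in polynomial time. They stopped at two occurrences for a good reason: learning read-thrice DNF is as hard as learning general DNF [8]. The hard read-thrice formulas are of a special kind, however. They rely on very short terms, which force different variables to agree. We ask how much of the difficulty of read-$k$ DNF is due to short terms. For fixed $k$, the answer is all of it.

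We use Angluin's protocol [7]. The learner knows $k$ and the number $n$ of variables, but not the target formula $f$. A *membership query* returns $f(a)$ for an assignment $a$ of the learner's choice. An *equivalence query* proposes a Boolean circuit $h$. The reply is "yes" if $h$ computes $f$, and otherwise an arbitrary *counterexample* $a$ with $h(a)\ne f(a)$.

Let $\ell=\ell(k)$ be the least positive integer such that

$$2^{0.9\ell}\ \ge\ 6k\ell\,(k+\ell+1). \tag{1}$$

Then $\ell(k)=O(\log k)$. For example, $\ell(3)=14$ and $\ell(1000)=31$.

**Theorem 1** *Let $f$ be a read-$k$ DNF formula over $n$ variables, each of whose terms has at least $k+\ell(k)$ literals. The deterministic algorithm learn-long-dnf (Figure 1) finds a circuit equivalent to $f$ in time $n^{O(k^2)}$. For fixed $k$, it makes $O(n^{k+1})$ equivalence queries and $O(n^{k+2})$ membership queries.*

**Theorem 2** *Fix $k\ge3$. Suppose that read-$k$ DNF formulas whose terms all have at least $k-1$ literals can be learned in polynomial time in the same protocol. Then arbitrary DNF formulas can be learned in time polynomial in the number of variables and terms.*

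By the usual simulation of equivalence queries [7], the class in Theorem 1 is also PAC learnable with membership queries under every distribution.

### Why long terms?

Formulas whose terms are all *at most* a constant length are easy, because the candidate terms can be listed [21]. Theorem 1 assumes only a constant *lower* bound. It covers, for example, every read-thrice formula with no term shorter than 17. In such a formula, terms of constant length can overlap terms of linear length, and flipping a variable to turn one term off may turn another on. This is the interference that the algorithm of [3] has to untangle for two occurrences.

The location of the threshold is also of interest. The Lovász Local Lemma guarantees falsifying assignments once terms have length about $\log k$, and one might expect learning to become easy there. The two theorems place the change much later, at length $(1+o(1))k$.

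They also show that a hard family of read-$k$ formulas needs terms of constant length and terms of unbounded length *together*.

**Corollary 1** *Fix $k$ and any function $\varphi$. Read-$k$ DNF formulas in which the length of the longest term is at most $\varphi$ of the length of the shortest are exactly learnable in polynomial time. In particular, so are read-$k$ DNF formulas whose terms all have the same length.*

Our results leave open the minimum lengths from $k$ to $k+\ell(k)-1$, for $k\ge3$. They also do not subsume [3], which allows short terms when $k=2$ and uses DNF hypotheses.

### Related work

Besides [3], read-twice DNF was treated by Hancock [14] in the PAC model, and Pillaipakkamnatt and Raghavan [18] learned it with read-twice hypotheses. The corresponding proper learning problem for read-thrice DNF is hard unless NP = co-NP [2]. The case $k=3$ of Theorem 2 is essentially the known reduction reported in [3, 8]. Our proof keeps its cycles of implications and adds a device that lengthens them.

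For $k\ge3$, the closest positive results concern read-$k$ *satisfy-$j$* DNF, in which no assignment satisfies more than $j$ terms [4]. That class is learnable in polynomial time when $kj=O(\log n/\log\log n)$ [1]. In our class an assignment may satisfy $\Omega(n)$ terms. Other algorithms require the total number of terms to be small [6, 10]. We know of no earlier polynomial-time algorithm for the class in Theorem 1, even for $k=3$.

Alman, Nadimpalli, Patel, and Servedio [5] PAC learn DNF formulas with equal-length terms in quasipolynomial time, using membership queries. They need no bound on occurrences. With such a bound, Corollary 1 gives polynomial time and exact identification. Feng, Yang, Yu, and Zhang [13] learn formulas in the local lemma regime from uniformly random solutions.

Several of our tools are borrowed. Replacing $k$ terms by clauses of length $k$ is due to Pitt and Valiant [19]. Our counting argument resembles Tovey's [20], and our peeling procedure resembles the stripping of unconstrained variables in random satisfiability [16]. Lemma 6 is rounding in the style of Beck and Fiala [9] and Karp et al. [15]. We use the local lemma [12] in the deterministic form of [11], which builds on [17]. Single-flip paths between solutions of an explicitly given random formula are studied in [22]. Our paths must be constructed without knowing the formula.

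## 2 Definitions and Properties

Let $X$ be the set of $n$ variables. A *term* is a set of literals on distinct variables, read as their conjunction. A *clause* is a set of literals read as their disjunction; the empty clause is false. A variable *occurs* in a term if one of its two literals does. An assignment $a$ is *positive* if $f(a)=1$, and *negative* otherwise. A family of terms *covers* a set of assignments if each of these assignments satisfies some term in the family.

Put $w=k+\ell$. Until the proof of Corollary 1, $f$ is a target as in Theorem 1. We assume $n\ge w$, since otherwise $f$ has no terms.

**Definition 1** *An assignment $p$ is a* boundary example *for the literal $\lambda$ if $p$ is positive, $\lambda$ is true under $p$, and flipping the variable of $\lambda$ gives a negative assignment.*

For each literal $\lambda$, the algorithm keeps a set $P_\lambda$ of boundary examples for $\lambda$.

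**Definition 2** *The* hull *$H_\lambda$ is the set of assignments that satisfy every clause of at most $k$ literals that is true throughout $P_\lambda$. We write $H=\bigcup_\lambda H_\lambda$.*

Note that $H_\lambda$ is empty when $P_\lambda$ is empty.

**Property 1** *If a family of at most $k$ terms covers $P_\lambda$, then it covers $H_\lambda$.*

*Proof:* Suppose $a$ satisfies no term of the family. From each term choose a literal that is false under $a$. The chosen literals form a clause that is true throughout $P_\lambda$ and false under $a$. Hence $a\notin H_\lambda$. □

**Property 2** *The terms of $f$ that contain $\lambda$ cover $P_\lambda$. Every assignment in $H$ is positive.*

*Proof:* Each $p\in P_\lambda$ satisfies some term of $f$. That term contains $\lambda$, since it becomes false when $\lambda$ is flipped. At most $k$ terms contain $\lambda$, so by Property 1 they also cover $H_\lambda$. □

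**Property 3** *Starting from empty sets, the operation "add to some $P_\lambda$ an assignment outside $H_\lambda$" can be performed at most $2n(2n+1)^k$ times.*

*Proof:* Each operation eliminates one of the clauses defining $H_\lambda$. There are $2n$ literals, each with at most $(2n+1)^k$ clauses. □

**Definition 3** *A* walk *is a sequence of assignments, each obtained from the previous one by flipping one variable. It is* safe *if, whenever a step makes a literal $\lambda$ true, the resulting assignment is not in $H_\lambda$.*

**Property 4** *If a safe walk starts at a negative assignment and contains a positive one, then its first positive assignment is a boundary example for some literal $\lambda$ and lies outside $H_\lambda$.*

*Proof:* Take $\lambda$ to be the literal made true by the step that reaches this assignment. □

**Definition 4** *A* block *is any term over $X$ with at least $w$ and fewer than $2w$ literals. A* list *for $\lambda$ is a family of at most $k$ blocks, each containing $\lambda$, that covers $P_\lambda$.*

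A block need not imply $f$.

**Definition 5** *A* fractional cover *consists of a weight $\theta_c\ge0$ for each block $c$, and a probability distribution $\mu_\lambda$ on the lists for each literal $\lambda$, such that*

$$\Pr_{C\sim\mu_\lambda}[\,c\in C\,]\le\theta_c\qquad\text{for every literal }\lambda\text{ and block }c, \tag{2}$$

$$\sum_{c\,:\ v\text{ occurs in }c}\theta_c\le k\qquad\text{for every variable }v. \tag{3}$$

**Definition 6** *Fix an assignment $a$. For each variable $v$, let $\lambda_v$ be the literal of $v$ that is false under $a$. Let $A\subseteq X$.*

- *A block $c$ is* exposed at $v$ in $A$ *if $v$ is the only variable of $A$ with $\lambda_v\in c$.*
- *A block $c$ is* crowded in $A$ *if at least $k+1$ variables of $A$ occur in $c$.*
- *A block that is not crowded in $A$ has at least $w-k=\ell$ literals on variables outside $A$. The first $\ell$ of them form its* stub *relative to $A$.*

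## 3 Intuition behind the algorithm

A positive counterexample is of little use by itself, since any term might be responsible for it. A boundary example narrows the choice to $k$ terms, and Property 3 says that only polynomially many such examples can be new. The task is therefore to turn each counterexample into a new boundary example. An arbitrary walk toward a negative assignment will not do, because it may cross only parts of the boundary that are already known.

Consider first an easier problem. We are given $f$ and two negative assignments $a$ and $b$, and we want to join them through negative assignments.

Start with every variable held at its value under $a$, and release the variables one at a time. Let $A$ be the set still held. Releasing $v$ endangers the terms in which $v$ supplies the last false literal on $A$. Each term is endangered by at most one choice of $v$. Since $f$ is read-$k$, fewer than $|A|$ terms have more than $k$ variables in $A$. So some $v$ endangers none of these terms, and we release it. Every term that it does endanger has at least $\ell$ variables that were released earlier.

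This gives an ordering of the variables and a collection of stubs of length $\ell$. If $z$ falsifies all the stubs, we can walk from $a$ to $z$ in that order without satisfying a term. Now do the same for $b$. The two collections of stubs together are still sparse enough for the local lemma, so a single $z$ serves both walks.

### Extension to an unknown formula

The learner cannot run this procedure, because it does not know the terms. Three changes are needed.

First, terms may be too long to guess. We cut each term into blocks of bounded length. This preserves the bound on occurrences, and the blocks containing $\lambda$ still cover $P_\lambda$.

Second, many lists may fit the data for one literal. The counting argument needs the lists of different literals to agree, so that a block is not counted many times. Finding lists that agree is a constraint satisfaction problem, which we do not try to solve. We solve its linear relaxation, the fractional cover, and this suffices for the counting. We round to actual lists only after the ordering is fixed. Rounding increases the number of occurrences by a factor polynomial in $k$, but the local lemma charges only the logarithm of that factor.

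Third, a safe walk from a positive assignment may wander into $H$ and then cross the boundary at a known place. We handle this by building the walk into the hypothesis. An assignment is classified as positive whenever its walk meets $H$. If this classification is right, there is no counterexample to process. If it is wrong, Property 4 supplies a new boundary example.

---

**Figure 1: The Algorithm**

All choices are made by fixed deterministic rules.

**learn-long-dnf**

1. $P_\lambda\leftarrow\emptyset$ for every literal $\lambda$.
2. Ask equivalence-query(TRUE). IF "yes" THEN HALT, ELSE let $b$ be the counterexample.
3. Compute a fractional cover $(\theta,\mu)$ by linear programming.
4. Build a circuit $h$ that, on input $a$, computes $(W_a,W_b)\leftarrow$ find-walks$(a,b)$ and outputs 1 iff some assignment on $W_a$, endpoints included, is in $H$.
5. Ask equivalence-query($h$). IF "yes" THEN HALT, ELSE let $a$ be the counterexample.
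6. $(W_a,W_b)\leftarrow$ find-walks$(a,b)$. Ask a membership query for every assignment on the two walks.
7. Find a step of either walk showing that one of its endpoints $p$ is a boundary example for some $\lambda$ with $p\notin H_\lambda$. Add $p$ to $P_\lambda$.
8. GOTO 3.

**find-walks**$(a,b)$

1. Run peel$(a)$ and peel$(b)$.
2. From the support of each of the $2n$ resulting distributions choose one list, so that every variable occurs in at most $2k(k+\ell+1)$ of the stubs of the chosen lists.
3. Find an assignment $z$ that falsifies all these stubs.
4. Form $W_a$ by starting at $a$ and flipping the variables on which $a$ and $z$ differ, in the order given by peel$(a)$. Form $W_b$ in the same way from $b$ and peel$(b)$.
5. RETURN $(W_a,W_b)$.

**peel**$(a)$

1. $A_1\leftarrow X$.
2. FOR $i=1,\dots,n$:
   - 2a. Choose $v_i\in A_i$ to minimize the total weight of the blocks that are both crowded in $A_i$ and exposed at $v_i$ in $A_i$.
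   - 2b. Let $\nu_i$ be $\mu_{\lambda_{v_i}}$ conditioned on the list containing no such block.
   - 2c. For each list $C$ in the support of $\nu_i$, define the *stubs of $C$* to be the stubs, relative to $A_i$, of the blocks of $C$ exposed at $v_i$ in $A_i$.
   - 2d. $A_{i+1}\leftarrow A_i-\{v_i\}$.
3. RETURN the order $v_1,\dots,v_n$, the distributions $\nu_i$, and the stubs.

---

## 4 Proofs

We first show that line 3 of learn-long-dnf always succeeds.

**Lemma 1** *At every stage of the algorithm a fractional cover exists, and one can be found in time $n^{O(k^2)}$.*

*Proof:* Every term of $f$ has at least $w$ literals, so it can be partitioned into blocks. Let $B$ be the set of all blocks obtained. Each variable occurs in at most $k$ members of $B$.

Put $C_\lambda=\{c\in B:\lambda\in c\}$. By Property 2, each $p\in P_\lambda$ satisfies a term containing $\lambda$, and hence satisfies the block of that term that contains $\lambda$. So $C_\lambda$ is a list for $\lambda$. Let $\theta$ be the indicator function of $B$, and let $\mu_\lambda$ be concentrated on $C_\lambda$. Then (2) and (3) hold.

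There are $n^{O(w)}$ blocks and $n^{O(kw)}$ candidate lists, and $w=O(k)$. Each candidate can be tested against $P_\lambda$, whose size is bounded by Property 3. The requirements of Definition 5 are linear in the weights and probabilities, so they form a feasible linear program of size $n^{O(k^2)}$. □

**Correctness of peel** The *load* of a list on a variable $u$ is the number of its stubs in which $u$ occurs. Stubs arising from different blocks are counted separately.

**Lemma 2** *For every assignment $a$, the event conditioned on in line 2b of peel$(a)$ has probability at least $1/(k+1)$. For every variable $u$,*

$$\sum_{i=1}^n\ \mathbb E_{C\sim\nu_i}\,[\text{load of }C\text{ on }u]\ \le\ k(k+1).$$

*Proof:* Fix $i$. Summing (3) over the variables of $A_i$ gives

$$(k+1)\sum_{c\text{ crowded in }A_i}\theta_c\ \le\ k\,|A_i|.$$

A block is exposed at no more than one variable in $A_i$. Therefore the minimum in line 2a is at most $k/(k+1)$. By (2) and the union bound, the event in line 2b has probability at least $1/(k+1)$. In particular, $\nu_i$ is defined. The exposed blocks in line 2c are not crowded, so their stubs are defined too. Moreover,

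$$\Pr_{C\sim\nu_i}[\,c\in C\,]\le(k+1)\,\theta_c\qquad\text{for every block }c. \tag{4}$$

We have $A_i=\{v_i,\dots,v_n\}$. So $c$ is exposed at $v_i$ in $A_i$ exactly when $i$ is the largest index with $\lambda_{v_i}\in c$. Each block can therefore contribute a stub at only one step. That stub involves $u$ only if $u$ occurs in $c$. By (4) and (3), the sum in the lemma is at most

$$(k+1)\sum_{c\,:\ u\text{ occurs in }c}\theta_c\ \le\ k(k+1).\qquad\square$$

**Correctness of find-walks** We use the following result of Chandrasekaran, Goyal, and Haeupler. It is the case $\epsilon=1/9$ of their deterministic local lemma for CNF formulas.

**Fact** [11] *Suppose a CNF formula has $\ell$ distinct variables in each clause, and each clause shares variables with at most $2^{0.9\ell}/e$ other clauses. Then a satisfying assignment exists and can be found deterministically in polynomial time.*

**Lemma 3** *For any assignments $a$ and $b$, lines 2 and 3 of find-walks can be carried out in time $n^{O(k^2)}$.*

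*Proof:* A list has at most $k$ stubs, each of length $\ell$. Its loads therefore sum, over all variables, to at most $k\ell$. By Lemma 2, the $2n$ distributions together place expected load at most $2k(k+1)$ on each variable. Lemma 6 in the appendix, with $R=k\ell$, chooses one list from each distribution so that every variable has total load at most

$$2k(k+1)+2k\ell=2k(k+\ell+1).$$

This is what line 2 requires.

Negate each of the at most $2kn$ chosen stubs, obtaining a CNF formula with clauses of length $\ell$. Each clause shares variables with at most $2k\ell(k+\ell+1)$ others. By (1), this number is at most $2^{0.9\ell}/3<2^{0.9\ell}/e$. The Fact now supplies $z$. □

**Lemma 4** *For any assignments $a$ and $b$, find-walks$(a,b)$ returns two safe walks of at most $n$ steps each. They start at $a$ and $b$, respectively, and end at the same assignment. The procedure makes no queries.*

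*Proof:* Only safety needs an argument, and by symmetry it suffices to treat $W_a$. Consider the step that flips $v_i$, and let $q$ be the resulting assignment. The step makes $\lambda_{v_i}$ true. The assignment $q$ agrees with $z$ on $v_1,\dots,v_i$ and with $a$ on $v_{i+1},\dots,v_n$.

Let $C$ be the list chosen from $\nu_i$. We show that $q$ falsifies every $c\in C$.

- Suppose $c$ is not exposed at $v_i$ in $A_i$. Since $\lambda_{v_i}\in c$, we must have $\lambda_{v_j}\in c$ for some $j>i$. This literal is false under $a$, and hence under $q$.
- Suppose $c$ is exposed at $v_i$ in $A_i$. Its stub uses only variables among $v_1,\dots,v_{i-1}$. The stub is false under $z$, and hence under $q$.

The list $C$ has at most $k$ members and covers $P_{\lambda_{v_i}}$. By Property 1 it covers $H_{\lambda_{v_i}}$. Therefore $q\notin H_{\lambda_{v_i}}$. □

Lemma 4 holds whether $a$ and $b$ are positive or negative. The main loop relies on this.

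**Correctness of the main loop**

**Lemma 5** *For every counterexample received in line 5 of learn-long-dnf, line 7 finds an assignment to add.*

*Proof:* The assignment $b$ is negative, since it is a counterexample to TRUE. Let $z$ be the common end of $W_a$ and $W_b$. The walks computed in line 6 are those used to evaluate $h(a)$. There are three cases.

1. *$f(a)=0$ and $h(a)=1$.* Some assignment on $W_a$ lies in $H$, and it is positive by Property 2. Apply Property 4 to $W_a$.

2. *$f(a)=1$, $h(a)=0$, and $f(z)=1$.* The safe walk $W_b$ starts at a negative assignment and ends at a positive one. Apply Property 4 to $W_b$.

3. *$f(a)=1$, $h(a)=0$, and $f(z)=0$.* Some step of $W_a$ goes from a positive assignment $p$ to a negative one. Then $p$ is a boundary example for the literal $\lambda$ that this step makes false. Since $h(a)=0$, no assignment on $W_a$ is in $H$. In particular $p\notin H_\lambda$. □

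**Proof of Theorem 1** The algorithm halts only when an equivalence query is answered "yes", so its output is correct. By Lemma 5 and Property 3, it receives at most $2n(2n+1)^k$ counterexamples in line 5. Each causes at most $2n+2$ membership queries. This gives the query bounds.

Membership in $H$ can be tested in time $n^{O(k)}$. By Lemmas 1, 3, and 4, the hypothesis in line 4 is computed by a deterministic procedure that makes no queries and runs in time $n^{O(k^2)}$. It can therefore be converted to a circuit in time $n^{O(k^2)}$. There are $n^{O(k)}$ iterations, so the same bound holds for the whole algorithm. □

**Proof of Corollary 1** Let $d=\max_{j<w}\varphi(j)$, a constant. Begin with the disjunction of all terms of length at most $d$, and make equivalence queries. After each negative counterexample, delete the terms that it satisfies. This can happen only $n^{O(d)}$ times, and no term of $f$ is ever deleted.

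If a positive counterexample arrives, then $f$ has a term longer than $d$. By the assumption on $f$, its shortest term has length at least $w$, and we switch to learn-long-dnf. □

**Proof of Theorem 2** Let $f$ be an arbitrary DNF formula over $x_1,\dots,x_n$, with terms $t_1,t_2,\dots$. Assume for now that we know an upper bound $s\ge2$ on the number of terms. Put $m=k-1$.

We construct a formula $F$ on two kinds of variables. There are *copies* $x_{i,j}$ for $1\le i\le n$ and $1\le j\le s$, with $j$ read modulo $s$. There are also *guards* $g_1,\dots,g_M$, where $M=sm+ns(m-2)$ and indices are read modulo $M$. Partition the guards into $s$ sets $G_j$, each consisting of $m$ consecutive guards, and $ns$ sets $G_{i,j}$, each of size $m-2$. The terms of $F$ are as follows.

- *Ring terms:* $\{g_r,g_{r+1},\dots,g_{r+m-2},\ \bar g_{r+m-1}\}$, for every $r$.
- *Link terms:* $\{x_{i,j},\ \bar x_{i,j+1}\}\cup G_{i,j}$, for every $i$ and $j$.
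- *Main terms:* for each term $t_j$ of $f$, the union of $G_j$ with the term obtained from $t_j$ by replacing each $x_i$ with $x_{i,j}$.

Every term has at least $m=k-1$ literals. A guard occurs in $m$ ring terms and at most one other term. A copy occurs in two link terms and at most one main term. Since $k\ge3$, the formula $F$ is read-$k$.

For an assignment $a$ to $x_1,\dots,x_n$, let $E(a)$ set every guard to 1 and every $x_{i,j}$ to $a(x_i)$. This falsifies all ring and link terms, so $F(E(a))=f(a)$.

Conversely, suppose $y$ falsifies all ring and link terms and satisfies some main term. Then $m$ consecutive guards are 1. Whenever $m-1$ consecutive guards are 1, the corresponding ring term forces the next guard to be 1. So all guards are 1. The link terms now give $y(x_{i,j})\le y(x_{i,j+1})$ for all $i$ and $j$. Since $j$ runs around a cycle, all copies of each variable agree. Hence $y=E(a)$ for some $a$.

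We can now run the assumed learner on $F$. The ring and link terms do not depend on $f$, so a membership query $y$ can be answered as follows.

- If $y$ satisfies a ring or link term, answer 1.
- Otherwise, if $y=E(a)$ for some $a$, answer $f(a)$, using one membership query to $f$.
- Otherwise, answer 0.

For an equivalence query $h$, propose $h\circ E$ as a hypothesis for $f$. If it is accepted, we are done. If $a$ is a counterexample, then $E(a)$ is a counterexample to $h$ for $F$.

The simulation takes time polynomial in $n$ and $s$. If $s$ is unknown, try $s=2,4,8,\dots$, abandoning each run when it exceeds its time bound or stops without success. □

## Appendix

We prove the rounding lemma used in Lemma 3. The method is that of [9, 15].

**Lemma 6** *Suppose a finite set of options is divided into groups, and each group carries a rational probability distribution. Each option $o$ places a nonnegative integer load $L(u,o)$ on each variable $u$, where $\sum_u L(u,o)\le R$ and $R>0$. In deterministic polynomial time one can choose an option from the support of each distribution so that the total load on every variable exceeds its expected total load by at most $2R$.*

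*Proof:* Discard the options of probability zero. We maintain numbers $y_o\in[0,1]$ that sum to 1 within each group. Initially they are the given probabilities. Call an option *floating* if $0<y_o<1$. Call a variable $u$ *active* if

$$\sum_{o\text{ floating}}L(u,o)>2R.$$

Once an option stops floating, its value is never changed. So a variable that has become inactive stays inactive. While $u$ is active, we keep $\sum_oL(u,o)\,y_o$ equal to its initial value.

Suppose there are $N>0$ floating options. Their loads sum to at most $RN$, so fewer than $N/2$ variables are active. A group with a floating option has at least two, so at most $N/2$ groups have one. The equations for these groups and for the active variables thus number fewer than $N$.

With the other options held fixed, these equations define a nonempty polytope in $[0,1]^N$. At any vertex of it, some coordinate is 0 or 1. Move to a vertex, which reduces the number of floating options, and repeat. The equations always have coefficients and right-hand sides of polynomial bit length, so the process takes polynomial time.

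At the end, each group has exactly one option of value 1, and we choose it. Consider a variable $u$ at the first moment it is inactive. Its weighted load still equals the initial expectation. Afterwards only the options then floating can change, each by less than 1. The load on $u$ therefore increases by at most $2R$. □
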